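# A SHORT PROOF OF THE DEVROYE–LUGOSI DISCERNIBILITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a class $\mathcal F$ of densities is closed in $L_1$ and that the expected $L_1$ error of some density estimate tends to zero uniformly on $\mathcal F$. Devroye and Lugosi proved that one can then decide whether the density of an i.i.d. sequence lies in $\mathcal F$, with almost surely finitely many wrong decisions. We derive this theorem from one pointwise inequality, the separability of $L_1$, the inequalities of Markov and Chebyshev, and the Borel–Cantelli lemma. The proof needs no universally consistent estimate, no selection between estimates, and no exponential inequality.

**Keywords and phrases.** Discernibility, density estimation, total variation distance, sample splitting, Scheffé set.

**Mathematics Subject Classifications:** Primary 62G10. Secondary 62G07.

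**Running Head:** a short proof of discernibility

## Table of Contents

§1. Introduction
§2. Classes with a uniformly convergent estimate
§3. Proof of Theorem 1
§4. Summable error probabilities
§5. A class beyond the topological criterion
§6. References

## §1. Introduction

Fix a class $\mathcal F$ of densities on $\mathbb R$, and let $X_1,X_2,\ldots$ be independent observations from an arbitrary unknown density $f$. A **classification rule** consists of measurable maps $T_n:\mathbb R^n\to\{0,1\}$, where the value 1 stands for the verdict "$f\in\mathcal F$". Call $\mathcal F$ **discernible** if some rule satisfies, for every density $f$,

$$\mathbf P\left\{T_n(X_1,\ldots,X_n)=I_{\{f\in\mathcal F\}}\ \text{ for all large } n\right\}=1 .$$

The notion is due to Dembo and Peres (1994). Devroye and Lugosi (2002, Theorem 2) showed that an $L_1$-closed class is discernible whenever some estimate $f_n$ converges uniformly on it in expected $L_1$ error. The difficulty is that nothing is assumed about $f_n$ when $f\notin\mathcal F$. It might always take values in $\mathcal F$, and then its distance to $\mathcal F$ reveals nothing.

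The original proof, which is the only one known to us, overcomes this by building a better estimate. First $f_n$ is made into a density and averaged over blocks, so that McDiarmid's inequality applies. Next a strongly universally consistent estimate is taken from the literature, and held-out data select one of the two. The selected estimate is analyzed once for $f\in\mathcal F$ and once for general $f$, each time by a case distinction and Hoeffding's inequality. Finally its distance to $\mathcal F$ is compared with a threshold.

The proof given here builds no new estimate. Take a fixed dense sequence of densities $g_1,g_2,\ldots$. A density $f$ lies outside the closed class $\mathcal F$ exactly when some $g_j$ is closer to $f$ than to $\mathcal F$. We measure the distance from $f$ to $g_j$ on the single set $\{f_n>g_j\}$. If $f\in\mathcal F$, then $f_n$ is accurate and the measurement is nearly exact. If $f\notin\mathcal F$, a poor $f_n$ can only make the measured distance too small, *which favors the correct verdict*. So the behavior of $f_n$ outside $\mathcal F$ never has to be controlled.

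The ingredients have well-known sources. Sets on which one density exceeds another go back to Scheffé (1947) and Yatracos (1985), and Devroye and Lugosi (2002) also evaluate such a set on held-out data. Lemma 1 below is the standard bound for plug-in classifiers (Devroye, Györfi and Lugosi, 1996, Theorem 2.2), written for densities. Turning a learner into a test by adding a verification step is an idea of Goldreich, Goldwasser and Ron (1998). Lower bounds on the distances to a list of reference distributions are used for estimation by Bousquet, Kane and Moran (2019). What we add is the one-sided comparison just described.

General testing criteria are also related. Ermakov (2014) and Ramdas (2026) characterize testability in terms of countably many finite-sample separations, and Ram and Ramdas (2026) cover the alternatives by countably many weak neighborhoods. Our dense sequence is a device of the same kind. The characterizations leave open the task of extracting the separations from $f_n$. Nobel (2006) and Ermakov (2014) convert tests that are consistent in probability into almost surely consistent ones. None of these results is used below.

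Section 2 states the theorem, and Section 3 contains its entire proof. The two sections after that are supplements. Section 4 recovers a quantitative by-product of the original argument. Section 5 shows that the theorem is not a special case of the weak-topology criterion of Dembo and Peres.

## §2. Classes with a uniformly convergent estimate

A **density estimate** is a sequence of real-valued, jointly measurable functions $f_n(x)=f_n(x,X_1,\ldots,X_n)$. These need not be densities. The estimate is **uniformly convergent on** $\mathcal F$ if

$$a_n\stackrel{\rm def}{=}\sup_{f\in\mathcal F}\mathbf E\int|f_n-f|\longrightarrow 0 ,$$

where each expectation refers to a sample from $f$. Unless stated otherwise, "closed" refers to $L_1$.

**THEOREM 1** (Devroye and Lugosi, 2002). *If a closed class $\mathcal F$ of densities admits a uniformly convergent density estimate, then $\mathcal F$ and all its closed subclasses are discernible.*

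**REMARK 1.** The proof applies without change to densities with respect to any $\sigma$-finite measure whose $L_1$ space is separable, such as Lebesgue measure on $\mathbb R^d$.

## §3. Proof of Theorem 1

For densities $f$ and $g$, write

$$d(f,g)=\int (f-g)_+=\frac12\int|f-g| ,\qquad d(g,\mathcal F)=\inf_{f\in\mathcal F}d(f,g).$$

**LEMMA 1.** *For densities $f,g$ and any measurable real function $h$,*

$$d(f,g)-\int|h-f|\ \le\ \int_{\{h>g\}}(f-g)\ \le\ d(f,g).$$

**PROOF.** The function $(f-g)_+-(f-g)I_{\{h>g\}}$ vanishes except where $h\le g<f$ or $f<g<h$. There it equals $|f-g|$, which lies between $0$ and $|h-f|$. Integrate. $\square$

**PROOF OF THEOREM 1.** Closed subclasses inherit the hypothesis, so it is enough to treat $\mathcal F$, which we may assume nonempty. Let $g_1,g_2,\ldots$ be densities that are $L_1$-dense in the set of all densities. Choose integers $n_1<n_2<\cdots$ with $n_k\ge k^5$ and $a_{n_k}\le k^{-3}$. Put

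$$A_{kj}=\{x: f_{n_k}(x)>g_j(x)\},\qquad S_{kj}=\frac1{n_k}\sum_{i=n_k+1}^{2n_k}I_{\{X_i\in A_{kj}\}}-\int_{A_{kj}}g_j .$$

By Tonelli's theorem, $S_{kj}$ is a measurable function of $X_1,\ldots,X_{2n_k}$. Let $T_n=1$ for $n<2n_1$, and for $2n_k\le n<2n_{k+1}$ let

$$T_n=\begin{cases}1&\text{if } S_{kj}\ge d(g_j,\mathcal F)-2/k\ \text{ for all } j\le k,\\ 0&\text{otherwise.}\end{cases}$$

Let the data have any density $f$. Given $X_1,\ldots,X_{n_k}$, the variable $S_{kj}$ has mean $\int_{A_{kj}}(f-g_j)$ and variance at most $1/n_k$. By Chebyshev's inequality, the probability that some $S_{kj}$ with $j\le k$ differs from this mean by more than $1/k$ is at most $k\cdot k^2/n_k\le k^{-2}$. The Borel–Cantelli lemma and Lemma 1 therefore show that, almost surely, for all large $k$ and all $j\le k$,

$$d(f,g_j)-\int|f_{n_k}-f|-\frac1k\ \le\ S_{kj}\ \le\ d(f,g_j)+\frac1k . \tag{1}$$

*Suppose $f\in\mathcal F$.* Markov's inequality gives $\mathbf P\{\int|f_{n_k}-f|>1/k\}\le k\,a_{n_k}\le k^{-2}$. Hence, almost surely, $\int|f_{n_k}-f|\le 1/k$ for all large $k$. Since $d(f,g_j)\ge d(g_j,\mathcal F)$ for every $j$, the left inequality in (1) yields $T_n=1$ for all large $n$.

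*Suppose $f\notin\mathcal F$.* As $\mathcal F$ is closed, $d(f,\mathcal F)>0$, so we can fix $j$ with $d(f,g_j)<d(f,\mathcal F)/2$. By the triangle inequality,

$$\delta\stackrel{\rm def}{=}d(g_j,\mathcal F)-d(f,g_j)>0 . \tag{2}$$

Once $k\ge j$ and $3/k<\delta$, the right inequality in (1) gives $S_{kj}<d(g_j,\mathcal F)-2/k$. Hence, almost surely, $T_n=0$ for all large $n$. $\square$

## §4. Summable error probabilities

The original proof gives slightly more than Theorem 1 states: the expected number of errors is bounded uniformly over $f\in\mathcal F$ (see the remark after Lemma 5 of Devroye and Lugosi, 2002). Lemma 1 gives this too, if one admits blocks and Hoeffding's inequality, as those authors do.

**THEOREM 2.** *If a closed class $\mathcal F$ admits a uniformly convergent density estimate, then there is a classification rule whose expected number of errors is finite for every density $f$, and is at most an absolute constant for $f\in\mathcal F$.*

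**PROOF.** Again assume $\mathcal F$ nonempty, and set $T_1=1$. For $n\ge2$, let $m$ be the largest integer with $m(m+1)\le n$, and take $m$ disjoint blocks of $m+1$ observations. For each $j\le m$, give a block $(Y_1,\ldots,Y_{m+1})$ the score

$$I_{\{Y_{m+1}\in A\}}-\int_A g_j,\qquad\text{where } A=\{x:f_m(x,Y_1,\ldots,Y_m)>g_j(x)\}.$$

Let $Z_{mj}$ be the average of the $m$ scores. Put $T_n=1$ exactly when

$$Z_{mj}\ge d(g_j,\mathcal F)-a_m-m^{-1/4}\quad\text{for all } j\le m .$$

By Hoeffding (1963), an average of $m$ independent variables with values in $[-1,1]$ deviates from its mean by $t>0$ or more in a given direction with probability at most $e^{-mt^2/2}$. We use this with $t=m^{-1/4}$.

If $f\in\mathcal F$, Lemma 1 gives $\mathbf E Z_{mj}\ge d(g_j,\mathcal F)-a_m$, so $\mathbf P\{T_n=0\}\le m e^{-\sqrt m/2}$. If $f\notin\mathcal F$, take $j$ and $\delta$ from (2). Lemma 1 gives $\mathbf E Z_{mj}\le d(g_j,\mathcal F)-\delta$, so $\mathbf P\{T_n=1\}\le e^{-\sqrt m/2}$ as soon as $m\ge j$ and $a_m+2m^{-1/4}\le\delta$.

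Each $m$ serves $2(m+1)$ values of $n$, and $\sum_m 2m(m+1)e^{-\sqrt m/2}<\infty$. Both claims follow. $\square$

## §5. A class beyond the topological criterion

Dembo and Peres (1994) proved that two families of distributions can be discerned if they lie in disjoint $F_\sigma$ sets for the topology of weak convergence. One might hope to obtain Theorem 1 by verifying this condition for $\mathcal F$ and its complement among the densities. The following example rules that out.

**EXAMPLE 1: A CLASS COVERED BY THEOREM 1 THAT IS NOT WEAKLY $F_\sigma$.** For $i\in\mathbb N=\{1,2,\ldots\}$, let

$$E_i=\{x\in[0,1): ix-\lfloor ix\rfloor<2^{-i^2}\},\qquad B_i=E_i\setminus\bigcup_{l>i}E_l .$$

Let $\phi_i$ be the uniform density on $B_i$, and $\phi_\infty$ the uniform density on $[0,1)$. The sets $B_i$ are disjoint. Since $\sum_{l>i}2^{-l^2}\le4^{-i}2^{-i^2}$, the set $B_i$ omits at most a fraction $4^{-i}$ of $E_i$. The uniform law on $E_i$ gives mass $1/i$ to each interval $[r/i,(r+1)/i)$, $0\le r<i$. Thus $\phi_i\to\phi_\infty$ in distribution.

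For $s$ in the compact space $K=(\mathbb N\cup\{\infty\})^{\mathbb N}$, define

$$f_s(x)=\sum_{k\ge1}2^{-k}\phi_{s_k}(x-k),\qquad\text{and let}\qquad \mathcal F=\{f_s:s\in\mathbb N^{\mathbb N}\}.$$

For $s,t\in\mathbb N^{\mathbb N}$ we have $d(f_s,f_t)=\sum_k2^{-k}I_{\{s_k\ne t_k\}}$. Along an $L_1$-convergent sequence in $\mathcal F$, each coordinate is therefore eventually constant, and so $\mathcal F$ is closed. Within $\mathcal F$, one observation in $[k,k+1)$ almost surely reveals $s_k$. The estimate that reproduces the density on the visited intervals and is zero elsewhere has expected $L_1$ error $\sum_k2^{-k}(1-2^{-k})^n$, which tends to zero and does not depend on $s$. Hence Theorem 1 applies.

Now suppose that an $F_\sigma$ set of distributions contains $\mathcal F$ and no other density. The map $s\mapsto f_s$ is injective and weakly continuous on $K$. Taking preimages, we get $\mathbb N^{\mathbb N}=\bigcup_k C_k$ with each $C_k$ compact. On $C_k$ the $k$-th coordinate is never $\infty$, so it is bounded by some $b_k\in\mathbb N$. The sequence $(b_k+1)_{k\ge1}$ then lies in no $C_k$, a contradiction. $\square$

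## §6. References

O. Bousquet, D. Kane, and S. Moran, "The optimal approximation factor in density estimation," in: *Proceedings of the 32nd Conference on Learning Theory*, 2019.

A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Annals of Statistics*, vol. 22, pp. 106–117, 1994.

L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer-Verlag, New York, 1996.

L. Devroye and G. Lugosi, "Almost sure classification of densities," *Journal of Nonparametric Statistics*, vol. 14, pp. 675–698, 2002.

M. Ermakov, "On consistent hypothesis testing," arXiv:1403.6296, 2014.

O. Goldreich, S. Goldwasser, and D. Ron, "Property testing and its connection to learning and approximation," *Journal of the ACM*, vol. 45, pp. 653–750, 1998.

W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

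A. B. Nobel, "Hypothesis testing for families of ergodic processes," *Bernoulli*, vol. 12, pp. 251–269, 2006.

A. Ram and A. Ramdas, "Power one sequential tests exist for weakly compact $\mathcal P$ against $\mathcal P^c$," arXiv:2604.03218, 2026.

A. Ramdas, "A complete characterization of sequential testability and change detectability in i.i.d. models," arXiv:2609.05752, 2026.

H. Scheffé, "A useful convergence theorem for probability distributions," *Annals of Mathematical Statistics*, vol. 18, pp. 434–438, 1947.

Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
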